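# Transition Analysis: From the Sine Kernel to the Airy and Pearcey Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We condition the extended sine process on having no particles, at time zero, in a finite union of intervals dilated by a factor $L$. As $L\to\infty$, regions of exponentially small density form in space-time. We show that the extended Airy kernel appears along their boundaries, the extended Pearcey kernel where they close, and a time-dependent Bessel kernel at the endpoints of the intervals. For one interval the region is the astroid predicted by Abanov, and band-limited linear statistics at positive times fluctuate according to a Gaussian free field.

## 1. Introduction and Statement of Results

Three kernels govern the local eigenvalue correlations of large complex Hermitian random matrices: the sine kernel in the bulk, the Airy kernel at edges and the Pearcey kernel at cusps. Neuschel and Venker [18] gave complete expansions for the passage from the last two kernels to the first. They also raised two further problems. One is to find kernels that interpolate between the sine kernel and the other two. The other is to run the transitions backwards, which requires producing an edge or a cusp in a translation-invariant system. We solve both problems with one construction, carried out directly in the infinite system: we condition the sine process on a gap.

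We use the time-dependent (extended) kernels. Put
$$p_t(x)=\frac{e^{-x^2/(2t)}}{\sqrt{2\pi t}},\qquad \mathcal E(\zeta,\omega)=\exp\Big(\frac{\tau_1\omega^2}2+u\omega-\frac{\tau_2\zeta^2}2-v\zeta\Big).$$
The extended sine kernel is
$$\mathbb K^{\rm sine}_{\tau_1,\tau_2}(u,v)=\frac1{2\pi i}\int_{-i}^{i}\mathcal E(\omega,\omega)\,d\omega-1(\tau_1>\tau_2)\,p_{\tau_1-\tau_2}(u-v).\tag{1.1}$$
The extended Airy and Pearcey kernels $\mathbb K^{\rm Ai}$ and $\mathbb K^{\rm P}$ both have the form
$$\frac1{(2\pi i)^2}\int d\zeta\int d\omega\,\frac{e^{h(\zeta)-h(\omega)}}{\zeta-\omega}\,\mathcal E(\zeta,\omega)-1(\tau_1>\tau_2)\,p_{\tau_1-\tau_2}(u-v),\tag{1.2}$$
with contours made of rays that meet at $0$.

- For $\mathbb K^{\rm Ai}$, $h(\zeta)=\zeta^3/3$. Here $\zeta$ runs from $\infty e^{-i\pi/3}$ to $\infty e^{i\pi/3}$, and $\omega$ from $\infty e^{-2i\pi/3}$ to $\infty e^{2i\pi/3}$.
- For $\mathbb K^{\rm P}$, $h(\zeta)=-\zeta^4/4$. Here $\zeta$ runs upwards along $i\mathbb R$, and $\omega$ runs from $\infty e^{i\pi/4}$ to $\infty e^{3i\pi/4}$ and from $\infty e^{-3i\pi/4}$ to $\infty e^{-i\pi/4}$.

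In the notation of [18], the three kernels are $\mathbb K^{\rm S_1}_{\tau_1/2,\tau_2/2}$, $\mathbb K^{\rm Ai}_{\tau_1/2,\tau_2/2}$ and $\mathbb K^{\rm P}_{\tau_1,\tau_2}$.

Let $(\Xi(t))_{t\in\mathbb R}$ be the determinantal process with kernel (1.1). It describes infinitely many non-intersecting Brownian motions in equilibrium at density $1/\pi$ [15, 20]. Fix
$$J=\bigcup_{j=1}^m(\alpha_j,\beta_j),\quad \alpha_1<\beta_1<\dots<\alpha_m<\beta_m,\qquad \Sigma=\mathbb R\setminus J,\qquad\Omega=\mathbb C\setminus\Sigma .$$
For $L>0$, let $\Xi^L$ be the process $\Xi$ conditioned on the event that $\Xi(0)$ has no point in $LJ$.

To write down its kernel, let $A\subset\mathbb R$ be closed. For entire $\phi$ of at most exponential growth, set $U_0\phi=\phi$ and
$$U_s\phi(x)=\int_Ap_s(x-w)\phi(w)\,dw\quad(s>0),\qquad U_s\phi(x)=\int_{\mathbb R}p_{-s}(\eta)\phi(x+i\eta)\,d\eta\quad(s<0).$$
For such a function $Q$ of two variables, define
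$$\mathbb K[A,Q]_{s,t}(x,y)=(U_s\otimes U_{-t})Q(x,y)-1(s>t)\,p^A_{s,t}(x,y).\tag{1.3}$$
Here $p^A_{s,t}(x,y)=\int_Ap_s(x-w)p_{-t}(w-y)\,dw$ if $s>0>t$, and $p^A_{s,t}(x,y)=p_{s-t}(x-y)$ otherwise. Spatial arguments at time $0$ are restricted to $A$. We write $PW_L$ for the space of entire functions of exponential type at most $L$ that are square integrable on $\mathbb R$.

**Proposition 1.1.** *The process $\Xi^L$ is determinantal with kernel $\mathbb K^L=\mathbb K[L\Sigma,Q^L]$, where $Q^L$ is the reproducing kernel of $PW_1$ for the norm of $L^2(L\Sigma)$. As $L\to0$, $\mathbb K^L\to\mathbb K^{\rm sine}$ pointwise.*

The behaviour as $L\to\infty$ is described by a function familiar from large gap asymptotics [13]. There are unique $c_j\in(\alpha_j,\beta_j)$ such that
$$G(z)=-i\prod_{j=1}^m\frac{z-c_j}{\sqrt{(z-\alpha_j)(z-\beta_j)}},\qquad z\in\mathbb C^+,$$
has integral zero over each $(\alpha_j,\beta_j)$. The roots are chosen to behave like $z$ at infinity. The function $G$ is real on $J$ and extends to $\Omega$ by reflection. On $\Sigma$ we put $\rho=|G|/\pi$.

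For $t>0$ and $x\in\mathbb R$, the equation
$$z+tG(z)=x\tag{1.4}$$
has exactly one solution $z=z(t,x)$ that lies in $\mathbb C^+$, or lies in $J$ and satisfies $1+tG'(z)\ge0$ (Lemma 2.1). We call $(t,x)$

- a *bulk point* if $z\in\mathbb C^+$;
- a *void point* if $z\in J$ and $1+tG'(z)>0$;
- an *edge point* if $z\in J$, $1+tG'(z)=0$ and $G''(z)\neq0$;
- a *cusp point* if $z\in J$ and $1+tG'(z)=G''(z)=0$.

The edge and cusp points form the $m$ curves
$$b\mapsto\Big(-\frac1{G'(b)},\;b-\frac{G(b)}{G'(b)}\Big),\qquad b\in(\alpha_j,\beta_j).$$
The $j$-th curve joins $(0,\alpha_j)$ to $(0,\beta_j)$ and contains exactly one cusp point. Negative times give the mirror image, since $\Xi^L$ is invariant under $t\mapsto-t$.

We observe $\Xi^L$ near $(Lt_0,Lx_0)$, on a spatial scale $\ell\ne0$, in a frame moving with velocity $\nu=\operatorname{Re}G(z(t_0,x_0))$. For $t_0=0$ we take $\nu=0$. The rescaled process has the kernel
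$$\widetilde{\mathbb K}^L_{\tau_1,\tau_2}(u,v)=|\ell|\,e^{\nu\ell(u-v)+\nu^2\ell^2(\tau_1-\tau_2)/2}\;\mathbb K^L_{Lt_0+\ell^2\tau_1,\,Lt_0+\ell^2\tau_2}\big(Lx_0+\nu\ell^2\tau_1+\ell u,\;Lx_0+\nu\ell^2\tau_2+\ell v\big).\tag{1.5}$$
The exponential factor is a conjugation and does not affect correlation functions.

We begin with the transition to the Airy kernel.

**Theorem 1.2.** *Let $(t_0,x_0)$ be an edge point, $b=z(t_0,x_0)$ and $\ell=t_0\,(LG''(b)/2)^{1/3}$, with the real cube root. Then, as $L\to\infty$,*
$$\widetilde{\mathbb K}^L_{\tau_1,\tau_2}(u,v)=\mathbb K^{\rm Ai}_{\tau_1,\tau_2}(u,v)+\mathcal O(L^{-1/3}),$$
*locally uniformly in $u,v,\tau_1,\tau_2$.*

*Moreover, fix a sufficiently small $\delta>0$, and let $u_{\max}(\tau)$ be the largest point of the rescaled process in $(-\infty,\delta L^{2/3}]$ at time $\tau$. Then $u_{\max}(2\tau)+\tau^2$ converges to the Airy$_2$ process in finite-dimensional distributions.*

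The same family of kernels also leads to the Pearcey kernel.

**Theorem 1.3.** *Let $(t_0,x_0)$ be a cusp point, $b=z(t_0,x_0)$ and $\ell=t_0\,(L|G'''(b)|/6)^{1/4}$. Then, as $L\to\infty$,*
$$\widetilde{\mathbb K}^L_{\tau_1,\tau_2}(u,v)=\mathbb K^{\rm P}_{\tau_1,\tau_2}(u,v)+\mathcal O(L^{-1/4}),$$
*locally uniformly in $u,v,\tau_1,\tau_2$. For $J=(-1,1)$ we have $\ell=(L/2)^{1/4}$ and, more precisely,*
$$\ell\,\mathbb K^L_{L+\ell^2\tau_1,\,L+\ell^2\tau_2}(\ell u,\ell v)=\mathbb K^{\rm P}_{\tau_1,\tau_2}(u,v)+\frac{\operatorname{fluc}(u,v;\tau_1,\tau_2)}{4\sqrt{2L}}+o(L^{-1/2}).\tag{1.6}$$
*Here $\operatorname{fluc}$ is the double integral term of $\mathbb K^{\rm P}$ in (1.2), with the integrand multiplied by*
$$\omega^6-\zeta^6+(\zeta-\omega)^2+2(v+\tau_2\zeta)^2-2(u+\tau_1\omega)^2-2(\tau_1+\tau_2).$$

The next theorem treats the remaining points. It involves the Bessel kernel
$$Q^{\rm B}(\omega,\zeta)=\frac14\int_0^1{\rm J}_0(\sqrt{r\omega})\,{\rm J}_0(\sqrt{r\zeta})\,dr.$$

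**Theorem 1.4.** *The following hold as $L\to\infty$.*

1. *On every compact set of void points, $\mathbb K^L_{Lt,Lt}(Lx,Lx)\le Ce^{-cL}$ for some $C,c>0$.*
2. *At a bulk point, with $\ell=1/|\operatorname{Im}G(z(t_0,x_0))|$, we have $\widetilde{\mathbb K}^L=\mathbb K^{\rm sine}+\mathcal O(L^{-1/2})$ locally uniformly.*
3. *If $t_0=0$, $x_0$ is an interior point of $\Sigma$ and $\ell=1/(\pi\rho(x_0))$, then $\widetilde{\mathbb K}^L\to\mathbb K^{\rm sine}$.*
4. *If $t_0=0$, $x_0\in\partial J$ and $\ell=1/(\lambda L)$ with $\lambda=\lim_{\Sigma\ni x\to x_0}4\pi^2(x-x_0)\rho(x)^2$, then $\widetilde{\mathbb K}^L\to\mathbb K[[0,\infty),Q^{\rm B}]$.*

*In parts 3 and 4, the times $\tau_1,\tau_2\in\mathbb R$ are fixed and the convergence is locally uniform in $u,v$.*

**Remark 1.5.** For $J=(-1,1)$ we have $G(z)=-z/\sqrt{1-z^2}$. Taking $b=\sin\vartheta$ gives the boundary point $(t_0,x_0)=(\cos^3\vartheta,\sin^3\vartheta)$. The void of $\Xi^L$ is therefore bounded by the astroid
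$$|t|^{2/3}+|x|^{2/3}=L^{2/3}.$$
Its four arcs carry Airy statistics, with $\nu=-\tan\vartheta$ and $\ell^3=-\frac32L\sin\vartheta\cos^4\vartheta$ for $t>0$. Its two cusps on the time axis carry Pearcey statistics. The other two cusps are described by Theorem 1.4(4).

For the astroid we also determine the global fluctuations. Let $\psi(z)=\sqrt{(1+z)/(1-z)}$, which maps $\Omega$ onto the right half-plane.

**Theorem 1.6.** *Let $J=(-1,1)$ and $t_1,\dots,t_n>0$. Let $\varphi_1,\dots,\varphi_n$ be real Schwartz functions with compactly supported Fourier transforms, and put $Y_j=\sum_{x\in\Xi^L(Lt_j)}\varphi_j(x/L)$. As $L\to\infty$, the vector $(Y_j-\mathbb EY_j)_j$ converges in moments to a centred Gaussian vector with covariances*
$$\frac1{2\pi^2}\iint\varphi_j'(x)\,\varphi_l'(y)\,\log\left|\frac{\psi(z(t_j,x))-\overline{\psi(z(t_l,y))}}{\psi(z(t_j,x))-\psi(z(t_l,y))}\right|dx\,dy.\tag{1.7}$$

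**Remark 1.7.** The logarithm in (1.7) is the Green function of $\widehat{\mathbb C}\setminus[-1,1]$, evaluated at $z(t_j,x)$ and $z(t_l,y)$. So the limit is the Dirichlet Gaussian free field on the sphere slit along the gap, pulled back by the solution of (1.4).

We close this section with related work and the sources of the tools we use.

The probability of the conditioning event is $e^{-cL^2(1+o(1))}$; its asymptotics for several intervals are due to Widom [23] and to Deift, Its and Zhou [13]. Abanov [1] asked how such a gap forms in time, in the equivalent language of free fermions, and obtained the astroid from a hydrodynamic instanton calculation. We are not aware of an earlier proof of this prediction, or of results on the fluctuations around it. The reverse transition from the Airy to the Pearcey kernel was obtained in [2] by adding outliers.

For finitely many non-intersecting Brownian motions, Airy and Pearcey limits are known for broad classes of starting points [7, 11, 17]. Starting points drawn from unitary ensembles are considered in [8, 9], and infinite systems with deterministic starting points in [3, 15]. In our problem the configuration at time zero is infinite, random and conditioned on a rare event. To centre at a deterministic curve, its logarithmic potential has to be controlled far beyond leading order. Proposition 2.2 supplies this control, in averaged form and up to a bounded error. Its proof uses only Cauchy's formula in Hardy spaces, and it needs no Riemann–Hilbert analysis, whatever the number of intervals.

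That proposition is in the spirit of the Bernstein–Walsh inequality and of Widom's treatment of multivalued extremal functions [22]. The function it estimates plays the role of an averaged ratio of characteristic polynomials [21]. Our contours come from Biane [4] and are used as in [10]. The proof of Theorem 1.6 uses exponential statistics in the manner of Brézin and Hikami [6], and a cycle identity known from [5, 16].

## 2. Proofs

Constants $C,c>0$ do not depend on $L$.

### 2.1. The conditioned kernel

*Proof of Proposition 1.1.* Let $P$ be the orthogonal projection of $L^2(\mathbb R)$ onto $PW_1$, let $\chi$ be multiplication by $1_{LJ}$, and let $E_s$ be the Fourier multiplier $e^{-sk^2/2}$. Then
$$\mathbb K^{\rm sine}_{s,t}=E_sPE_{-t}-1(s>t)E_{s-t}.$$
The operator $\chi P\chi$ is trace class. Its norm is less than $1$, because no nonzero entire function vanishes on $L\Sigma$. Hence the conditioning event has probability $\det(1-\chi P\chi)>0$, and the series
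$$Q^L=\sum_{n\ge0}P(\chi P)^n,\qquad T=\sum_{n\ge0}\chi(P\chi)^n$$
converge. Since $Q^L(1-\chi)P=P$, the kernel of $Q^L$ is the reproducing kernel in the statement.

By inclusion–exclusion, the correlation functions of $\Xi^L$ are Fredholm minors divided by $\det(1-\chi P\chi)$. The Schur complement formula turns these quotients into determinants with kernel
$$\mathbb K^{\rm sine}_{s,t}+\mathbb K^{\rm sine}_{s,0}\,T\,\mathbb K^{\rm sine}_{0,t}.$$
The second term is $\mathcal O(L)$ as $L\to0$.

Put $a=1(s>0)$ and $a'=1(t<0)$. From $PTP=Q^L-P$, $TP=\chi Q^L$, $PT=Q^L\chi$ and $T=\chi+\chi Q^L\chi$ we get
$$P+(P-a)T(P-a')=(1-a\chi)\,Q^L\,(1-a'\chi)+aa'\chi .$$
Apply $E_s$ on the left and $E_{-t}$ on the right. Since $E_s=U_s$ on $PW_1$ for $s\le0$, this gives (1.3). ∎

From now on we use macroscopic variables:
$$K_{s,t}(x,y)=L\,\mathbb K^L_{Ls,Lt}(Lx,Ly),\qquad Q(w,z)=L\,Q^L(Lw,Lz).$$
Thus $\int_\Sigma\phi(w)Q(w,z)\,dw=\phi(z)$ for $\phi\in PW_L$. Replacing $J$ by $-J$ if necessary, we assume $\ell>0$.

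### 2.2. The function $G$ and the contours

The conditions defining the $c_j$ are $m$ linear equations for the lower coefficients of the monic numerator of $G$. Any real polynomial satisfying them vanishes somewhere in each of the $m$ intervals. So the homogeneous system has only the zero solution, and the $c_j$ exist and are unique.

On $\Sigma$, the boundary values of $G$ from $\mathbb C^\pm$ are $\mp i\pi\rho$. As $G$ is bounded at infinity, Cauchy's theorem gives
$$\frac{G(z)-G(w)}{z-w}=-\int_\Sigma\frac{\rho(\xi)\,d\xi}{(z-\xi)(w-\xi)},\qquad z,w\in\Omega.\tag{2.1}$$
Put $I(z)=\int_\Sigma\rho(\xi)|z-\xi|^{-2}d\xi$. Then $\operatorname{Im}G(z)=-I(z)\operatorname{Im}z$, and $G'=-I$ on $J$. On each $(\alpha_j,\beta_j)$ we have $G'''=-I''<0$, and $I\to\infty$ at both ends. Hence $G''$ has exactly one zero there, which gives the cusp point.

Let $g(z)=\operatorname{Re}\int_{\alpha_1}^zG$ in the closed upper half-plane, and $g(\bar z)=g(z)$. This function is continuous on $\mathbb C$, harmonic in $\Omega$ and zero on $\Sigma$. It is concave on each interval of $J$ and increases with $|\operatorname{Im}z|$, so $g\ge0$. At infinity in $\mathbb C^+$ we have $G(z)=-i(1+c_0/z)+\mathcal O(z^{-2})$ with $c_0$ real. Therefore
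$$g(z)=|\operatorname{Im}z|+\mathcal O(1).\tag{2.2}$$

For $t>0$ define
$$H_t(z)=z+tG(z),\qquad y_t(\xi)=\inf\{y>0:\ tI(\xi+iy)\le1\},\qquad\gamma_t(\xi)=\xi+iy_t(\xi).$$

**Lemma 2.1.** *The function $y_t^2$ is the positive part of a real-analytic function. Moreover, $y_t>0$ on $\Sigma$, and $y_t\to t$, $y_t'\to0$ at $\pm\infty$. The map $H_t\circ\gamma_t$ is an increasing homeomorphism of $\mathbb R$.*

*Proof.* The integral $\int_\Sigma\rho(\xi')((\xi-\xi')^2+Y)^{-1}d\xi'$ is analytic in $(\xi,Y)$ for $Y>-\operatorname{dist}(\xi,\Sigma)^2$. On this range it decreases in $Y$ from $\infty$ to $0$, with nonzero derivative. So it equals $1/t$ along the graph of an analytic function, which is positive on $\Sigma$ and has positive part $y_t^2$. The behaviour at infinity follows from $G\to-i$ and $G'\to0$.

The function $H_t\circ\gamma_t$ is real, continuous and equal to $\xi+\mathcal O(1)$. For distinct points $z,w$ of $\gamma_t$ we have $z\neq\bar w$, so the Cauchy–Schwarz inequality is strict in (2.1):
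$$t\,|G(z)-G(w)|<t\sqrt{I(z)I(w)}\,|z-w|\le|z-w|.$$
Thus $H_t\circ\gamma_t$ is injective. ∎

The solutions of (1.4) admitted in Section 1 are exactly those lying on $\gamma_t$. Hence $z(t,x)$ exists and is unique.

### 2.3. A uniform estimate

We first construct a zero-free holomorphic function $\Phi$ on $\Omega$, depending on $L$, such that
$$c\,e^{Lg}\le|\Phi|\le C\,e^{Lg}\ \text{ on }\Omega,\qquad \Phi'/\Phi=LG+\mathcal O(1)\ \text{ on compact subsets of }\Omega.\tag{2.3}$$
Let $\Sigma_1,\dots,\Sigma_{m-1}$ be the bounded components of $\Sigma$. Choose smooth functions $\mu_j$ with compact support in $\Sigma_j\cup[\beta_m,\infty)$, having integral $1$ over the first set and $-1$ over the second. Let $\mu=\sum_j\{L\int_{\Sigma_j}\rho\}\,\mu_j$, where braces denote the fractional part.

All periods of $LG(z)-\int\mu(\xi)(z-\xi)^{-1}d\xi$ in $\Omega$ lie in $2\pi i\mathbb Z$. So this function is the logarithmic derivative of a single-valued $\Phi$ with
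$$\log|\Phi(z)|=Lg(z)-\int\log|z-\xi|\,\mu(\xi)\,d\xi.$$
The last integral is bounded uniformly in $z$ and $L$, because each $\mu_j$ has total integral zero. This proves (2.3). For $J=(-1,1)$ we take $\Phi(z)=e^{L\sqrt{1-z^2}}$.

Write $d(z)=\operatorname{dist}(z,\Sigma)$, let $\|\cdot\|$ be the norm of $L^2(\Sigma)$, and define
$$M(z,w)=\frac1{z-w}+\int_\Sigma\frac{Q(\xi,z)}{w-\xi}\,d\xi,\qquad z\in\mathbb C,\ w\in\Omega.\tag{2.4}$$

**Proposition 2.2.** *For $z,w\in\Omega$ we have $\|Q(\cdot,z)\|\le C|\Phi(z)|\,d(z)^{-1/2}$ and*
$$M(z,w)=\frac{\Phi(z)}{\Phi(w)}\Big(\frac1{z-w}+B_L(z,w)\Big),\qquad|B_L(z,w)|\le\frac C{\sqrt{d(z)\,d(w)}},\tag{2.5}$$
*where $B_L$ is holomorphic on $\Omega^2$.*

*Proof.* Suppose that $N$ is holomorphic in $\Omega$ and belongs to both Hardy spaces $H^2(\mathbb C^\pm)$. Then $N$ is the Cauchy integral of its jump $N_+-N_-$, which is supported on $\Sigma$. Since $\int_\Sigma|\xi-w|^{-2}d\xi\le4/d(w)$, we obtain
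$$|N(w)|\le d(w)^{-1/2}\,\|N_+-N_-\|.\tag{2.6}$$

For fixed $L$, the functions $\Phi(w)e^{\pm iLw}$ and their reciprocals are bounded in $\mathbb C^\pm$, by (2.2) and (2.3). If $\phi\in PW_L$, then $\phi(w)e^{\pm iLw}\in H^2(\mathbb C^\pm)$. So (2.6) applies to $N=\phi/\Phi$. As $|\Phi_\pm|\ge c$ on $\Sigma$, it gives
$$|\phi(z)|\le C|\Phi(z)|\,d(z)^{-1/2}\|\phi\|.$$
This is the first claim, because $\|Q(\cdot,z)\|$ is the norm of evaluation at $z$.

For the second claim we may assume $z\notin\mathbb R$, by continuity. The function $\xi\mapsto(1-e^{\pm iL(w-\xi)})/(w-\xi)$ lies in $PW_L$. Applying the reproducing property to it, we find for $w\in\mathbb C^\pm$
$$M(z,w)=e^{\pm iLw}\Big(\frac{e^{\mp iLz}}{z-w}+\int_\Sigma\frac{Q(\xi,z)\,e^{\mp iL\xi}}{w-\xi}\,d\xi\Big).$$
Consequently
$$N(w)=M(z,w)\Phi(w)-\frac{\Phi(z)}{z-w}=\Phi(z)B_L(z,w)$$
is holomorphic in $\Omega$ and belongs to $H^2(\mathbb C^\pm)$.

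Its jump is $M_+\Phi_+-M_-\Phi_-$, and $|\Phi_\pm|\le C$ on $\Sigma$. By (2.4) and the $L^2$-boundedness of the Hilbert transform,
$$\|M_\pm(z,\cdot)\|\le2d(z)^{-1/2}+2\pi\|Q(\cdot,z)\|\le C|\Phi(z)|\,d(z)^{-1/2}.$$
In the last step we used the first claim and $|\Phi|\ge c$. Now (2.6) gives (2.5). ∎

### 2.4. The rescaled double integral

Let $D\supset\Sigma$ be an open subset of a horizontal strip. Assume that its positively oriented boundary $\Gamma$ stays at positive distance from $\Sigma$ and has length $\mathcal O(R)$ in $|w|\le R$. If $\phi$ is entire and decays rapidly in horizontal strips, Cauchy's formula gives, for $z\notin\Gamma$,
$$\frac1{2\pi i}\int_\Gamma M(z,w)\phi(w)\,dw=\int_\Sigma Q(w,z)\phi(w)\,dw-1(z\in D)\,\phi(z).\tag{2.7}$$

Let $s,t>0$, and let $Z$ be an upward contour that is vertical outside a compact set and meets $\Gamma$ in finitely many points. Put $W(z,w)=\exp\big(\frac{L(z-y)^2}{2t}-\frac{L(w-x)^2}{2s}\big)$. By Proposition 1.1 and (2.7),
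$$\begin{aligned}K_{s,t}(x,y)&+1(s>t)\,p_{(s-t)/L}(x-y)=\frac L{2\pi i\sqrt{st}}\int_Zdz\int_\Sigma dw\;Q(w,z)W(z,w)\\&=\frac L{\sqrt{st}}\Big(\frac1{(2\pi i)^2}\int_Zdz\int_\Gamma dw\;M(z,w)W(z,w)+\frac1{2\pi i}\int_{Z\cap D}W(z,z)\,dz\Big).\end{aligned}\tag{2.8}$$

Fix $t_0>0$ and $x_0$. Write $z_0=z(t_0,x_0)=\xi_0+iy_0$, so that $x_0=\xi_0+t_0\nu$. Substitute
$$z=\xi_0+\epsilon\zeta,\qquad w=\xi_0+\epsilon\omega,\qquad\epsilon=t_0/\ell,$$
and set
$$\theta_j=\Big(1+\frac{\ell^2\tau_j}{Lt_0}\Big)^{-1},\qquad\kappa=\sqrt{\theta_1\theta_2}\,\exp\frac{\ell^2(\theta_2v^2-\theta_1u^2)}{2Lt_0},\qquad\Psi(z)=\Phi(z)\,e^{L(z-x_0)^2/(2t_0)}.$$
For $t=t_0+\ell^2\tau_2/L$ and $y=x_0+(\nu\ell^2\tau_2+\ell v)/L$, expanding the squares gives
$$\frac{L(z-y)^2}{2t}-\frac{L(z-x_0)^2}{2t_0}=-\theta_2\Big(\frac{\tau_2\zeta^2}2+v\zeta\Big)+\frac{\ell^2\theta_2v^2}{2Lt_0}+\nu\ell v+\frac{\nu^2\ell^2\tau_2}2.$$
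The same identity holds in the variables $w,s,x$. The heat kernel term of (1.5) equals
$$p_{\tau_1-\tau_2}(u-v)=\kappa\,p_{\theta_1\tau_1-\theta_2\tau_2}(\theta_1u-\theta_2v).$$
Together with (2.5) and (2.8), this yields the exact relation
$$\widetilde{\mathbb K}^L_{\tau_1,\tau_2}(u,v)=\kappa\,\widehat K_{\theta_1\tau_1,\theta_2\tau_2}(\theta_1u,\theta_2v),\tag{2.9}$$
where
$$\begin{aligned}\widehat K_{\tau_1,\tau_2}(u,v)={}&\frac1{(2\pi i)^2}\int_{z\in Z}d\zeta\int_{w\in\Gamma}d\omega\;\frac{\Psi(z)}{\Psi(w)}\Big(\frac1{\zeta-\omega}+\epsilon B_L(z,w)\Big)\mathcal E(\zeta,\omega)\\&+\frac1{2\pi i}\int_{z\in Z\cap D}\mathcal E(\zeta,\zeta)\,d\zeta-1(\tau_1>\tau_2)\,p_{\tau_1-\tau_2}(u-v).\end{aligned}\tag{2.10}$$
The heat kernel terms in (2.9) match exactly, and the integral terms of (1.1) and (1.2) are smooth. So asymptotics of $\widehat K$ carry over to $\widetilde{\mathbb K}^L$ with an additional error $\mathcal O(\ell^2/L)$.

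By (2.3), $|\Psi|$ is comparable to $e^{LF}$, where
$$F(z)=g(z)+\operatorname{Re}\frac{(z-x_0)^2}{2t_0}.$$
Locally in $\Omega$ we have $F=\operatorname{Re}f$ with $f'=(H_{t_0}-x_0)/t_0$. We choose
$$Z=\xi_0+i\mathbb R,\qquad D=\{w:\ |\operatorname{Im}w|<y_{t_0}(\operatorname{Re}w)\}.$$
Since $f'$ is real on $\gamma_{t_0}$,
$$\frac d{dy}F(\xi_0+iy)=y\Big(I(\xi_0+iy)-\frac1{t_0}\Big),\qquad\frac d{d\xi}F(\gamma_{t_0}(\xi))=\frac{H_{t_0}(\gamma_{t_0}(\xi))-x_0}{t_0}.\tag{2.11}$$
By Lemma 2.1, it follows that $F<F(z_0)$ on $Z$ and $F>F(z_0)$ on $\Gamma$, except at $z_0$ and $\bar z_0$. In view of (2.2), outside any fixed neighbourhood of these two points,
$$F(z)\le F(z_0)-c(1+|z|^2)\ \text{ on }Z,\qquad F(w)\ge F(z_0)+c(1+|w|^2)\ \text{ on }\Gamma.\tag{2.12}$$

These outer parts contribute $\mathcal O(e^{-cL})$ to the double integral in (2.10). Indeed, $|\mathcal E|\le\exp(C\epsilon^{-2}(1+|z|^2+|w|^2))$, and $\epsilon^{-2}=o(L)$ in all cases below. If $Z$ crosses $\Sigma$, the factor $d(z)^{-1/2}\le|\operatorname{Im}z|^{-1/2}$ from (2.5) is integrable there.

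### 2.5. Void and bulk points

*Proof of Theorem 1.4(1) and (2).* At a void point, $y_{t_0}$ vanishes near $z_0$. So $Z$ does not meet $\overline D$, and the second inequality in (2.12) holds on all of $\Gamma$. Hence
$$F(z)-F(w)\le-c(1+|z|^2+|w|^2)\quad\text{on }Z\times\Gamma.$$
With the same contours, this inequality persists for all $(t,x)$ near $(t_0,x_0)$. Part 1 follows from (2.5), (2.8) and compactness.

At a bulk point we have $\epsilon=y_0$. The second line of (2.10) is then exactly $\mathbb K^{\rm sine}$.

By (2.11), the second derivative of $F$ along $Z$ at $z_0$ is $y_0\,\partial_yI<0$. In particular $f''(z_0)\neq0$. The second derivative along $\gamma_{t_0}$ is $f''(z_0)\gamma_{t_0}'(\xi_0)$, which is nonzero and hence positive. The contours cross transversally. Up to an exponentially small error, the double integral is therefore bounded by
$$C\iint_{\mathbb R^2}e^{-cL(a_1^2+a_2^2)}\Big(1+\frac1{\sqrt{a_1^2+a_2^2}}\Big)da_1\,da_2=\mathcal O(L^{-1/2}).\qquad∎$$

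### 2.6. Edge and cusp points

*Proof of Theorem 1.2, and of Theorem 1.3 apart from (1.6).* Now $z_0=b\in J$. Let $k=3$ at an edge point and $k=4$ at a cusp point, with $h$ as in (1.2). The scale $\ell$ has been chosen so that, by (2.3),
$$\frac{\Psi(b+\epsilon\zeta)}{\Psi(b)}=\exp\Big(h(\zeta)+\mathcal O\big(\epsilon(|\zeta|+|\zeta|^{k+1})\big)\Big)\tag{2.13}$$
for $|\epsilon\zeta|$ small. Here $\epsilon$ is of order $L^{-1/k}$.

The level set $\{F=F(b)\}$ divides a small neighbourhood of $b$ into $2k$ curvilinear sectors, on which $F-F(b)$ has alternating signs.

- For $k=3$ we have $G''(b)>0$. Near $b$, the set $D$ lies to the left of $b$, with $y_{t_0}(\xi)^2\sim c(b-\xi)$. Both contours reach $b$ vertically. The signs of $F-F(b)$ force $Z$ into the sectors around the directions $\pm\pi/3$, and $\Gamma$ into those around $\pm2\pi/3$.
- For $k=4$, Taylor expansion of $I$ gives $y_{t_0}(\xi)^2\sim3(\xi-b)^2$. So $\Gamma$ lies in the sectors around $\pm\pi/4$ and $\pm3\pi/4$, and $Z$ lies in those around $\pm\pi/2$.

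Within each sector we deform the contour so that it leaves $b$ along a short straight segment in the stated direction. Off these segments (2.12) still holds. The new $Z$ meets the new $\overline D$ only at $b$, so the single integral in (2.10) is absent. The orientations agree with those in (1.2).

If the segments are short enough, (2.13) gives on them
$$\Big|\frac{\Psi(z)}{\Psi(b)}-e^{h(\zeta)}\Big|\le C\epsilon\,e^{-c|\zeta|^k},\qquad\Big|\frac{\Psi(b)}{\Psi(w)}-e^{-h(\omega)}\Big|\le C\epsilon\,e^{-c|\omega|^k}.$$
By Proposition 2.2, $B_L$ is bounded there. Also $1/|\zeta-\omega|$ is locally integrable. Hence $\widehat K$ equals (1.2) up to $\mathcal O(\epsilon)$. Since $\ell^2/L=\mathcal O(\epsilon)$, both kernel asymptotics follow.

It remains to treat $u_{\max}$. Fix $\tau_1<\dots<\tau_n$ and $a_1,\dots,a_n\in\mathbb R$. In (2.9), the factor $\kappa$ is a Jacobian times a conjugation. So $\mathbb P(u_{\max}(\tau_j)\le a_j\text{ for all }j)$ is the Fredholm series of $\widehat K$ at the times $\theta_j\tau_j$, on the intervals $(\theta_ja_j,\theta_j\delta L^{2/3}]$.

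Cut off the tips of the two wedges at $b$ by the vertical segments $\operatorname{Re}\zeta=n$ and $\operatorname{Re}\omega=-n$. Then $1/(\zeta-\omega)+\epsilon B_L$ is bounded, and we can estimate the two integrals separately.

The local part of the $\zeta$-integral is at most $Ce^{-nv}$. On the outer part we have $|v\zeta|\le C\delta L|z-b|$. For small $\delta$, (2.12) then bounds this part by $Ce^{-cL}\le Ce^{-nv}$. The $\omega$-integral is handled in the same way. So the double integral is at most $Ce^{-n(u+v)}$ on the intervals in question.

Now conjugate the block $(j,l)$ of the kernel by $e^{-ju+lv}$. Every block, including the heat kernel terms with $j>l$, is then bounded by $Ce^{-u}$. By Hadamard's inequality and dominated convergence, the Fredholm series converges to that of $\mathbb K^{\rm Ai}$ on the intervals $(a_j,\infty)$. This limit is the joint distribution function of $\mathcal A_2(\tau_j/2)-\tau_j^2/4$, where $\mathcal A_2$ is the Airy$_2$ process; see [14, 19] and [11, Remark 1.3]. ∎

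### 2.7. Points at time zero

*Proof of Theorem 1.4(3) and (4).* In this subsection let $\epsilon=\ell/L$, and put
$$\Sigma_L=\frac{\Sigma-x_0}\epsilon,\qquad Q_L(\omega,\zeta)=\epsilon\,Q(x_0+\epsilon\omega,x_0+\epsilon\zeta),\qquad g_L(\zeta)=Lg(x_0+\epsilon\zeta).$$
By Brownian scaling, $\widetilde{\mathbb K}^L=\mathbb K[\Sigma_L,Q_L]$.

In part 3 set $\Sigma_*=\mathbb R$ and $g_*(\zeta)=|\operatorname{Im}\zeta|$. In part 4 set $\Sigma_*=[0,\infty)$ and $g_*(\zeta)=\operatorname{Re}\sqrt{-\zeta}$. On any bounded set, $\Sigma_L$ eventually coincides with $\Sigma_*$. The form of $G$ near $x_0$ shows that $g_L\to g_*$ locally uniformly. Together with (2.2), it also gives $g_L(\zeta)\le C(1+|\zeta|)$.

By Proposition 2.2,
$$\|Q_L(\cdot,\zeta)\|_{L^2(\Sigma_L)}\le Ce^{g_L(\zeta)}|\operatorname{Im}\zeta|^{-1/2}.$$
The mean value property on unit discs replaces the right side by $C\sup_{|\zeta'-\zeta|\le1}e^{g_L(\zeta')}$. By the reproducing property, $|Q_L(\omega,\zeta)|$ is at most the product of two such norms. In particular $|Q_L(\omega,\zeta)|\le Ce^{C(|\omega|+|\zeta|)}$. By Montel's theorem and dominated convergence in (1.3), it suffices to identify the subsequential limits of $Q_L$.

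Let $\mathcal H$ be the space of entire functions in $L^2(\Sigma_*)$ that are $\mathcal O(e^{g_*})$. We apply the Paley–Wiener theorem, on $\mathbb R$ in part 3, and to the radial function $\phi(p_1^2+p_2^2)$ on $\mathbb R^2$ in part 4. It identifies $\mathcal H$ with the Fourier transforms of $L^2$ functions on $[-1,1]$, respectively of radial $L^2$ functions on the unit disc. Two facts follow.

- The reproducing kernel $Q_*$ of $\mathcal H$ is $\frac{\sin(\omega-\zeta)}{\pi(\omega-\zeta)}$, respectively $Q^{\rm B}$.
- The functions with $|\phi(\omega)|\le C(1+|\omega|)^{-2}e^{g_*(\omega)}$ are dense in $\mathcal H$.

Fix $\zeta\notin\mathbb R$, and let $q$ be a subsequential limit of $Q_L(\cdot,\zeta)$. The bounds above show that $q\in\mathcal H$, and that $1_{\Sigma_L}Q_L(\cdot,\zeta)\to1_{\Sigma_*}q$ weakly in $L^2$. Hence $\epsilon M(x_0+\epsilon\zeta,x_0+\epsilon\omega)$ converges to
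$$M_*(\omega)=\frac1{\zeta-\omega}+\int_{\Sigma_*}\frac{q(\xi)}{\omega-\xi}\,d\xi .$$
Passing to the limit in (2.5) gives $|M_*|\le Ce^{-R}$ on the level curve $\{g_*=R\}$, for all large $R$.

For $\phi$ in the dense class and $R$ large, Cauchy's formula gives
$$\int_{\Sigma_*}q\,\phi-\phi(\zeta)=\frac1{2\pi i}\int_{\{g_*=R\}}M_*(\omega)\phi(\omega)\,d\omega .$$
The right side is bounded by $C\int_{\{g_*=R\}}(1+|\omega|)^{-2}|d\omega|$, which tends to $0$ as $R\to\infty$. Thus $q=Q_*(\cdot,\zeta)$. This proves part 4. It also proves part 3, where $\mathbb K[\mathbb R,Q_*]=\mathbb K^{\rm sine}$. ∎

### 2.8. The amplitude for one interval

From now on $J=(-1,1)$. Put $S_L(z,w)=(z-w)^{-1}+B_L(z,w)$ and $r=\sqrt\psi$. The next limit corresponds to the outer parametrix of [13]. We derive it directly from Proposition 2.2.

**Lemma 2.3.** *As $L\to\infty$, the difference between $S_L(z,w)$ and*
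$$\frac1{2(z-w)}\Big(\frac{r(z)}{r(w)}+\frac{r(w)}{r(z)}\Big)=\frac{\sqrt{\psi'(z)}\sqrt{\psi'(w)}}{\psi(z)-\psi(w)}$$
*tends to zero locally uniformly on $\Omega^2$.*

*Proof.* By (2.5) and Vitali's theorem, we may fix $z\in\mathbb C^+$. Let
$$V_L(w)=\frac{2\pi i\,Q(w,z)}{\Phi(z)\Phi(w)}.$$
The proof of Proposition 2.2 shows that $B_L(z,\cdot)$ and $V_L$ are Cauchy integrals of densities that are bounded in $L^2(\Sigma)$. Take a subsequence along which both densities converge weakly. Then $S_L(z,\cdot)\to S$ and $V_L\to V$ in $\Omega$, and the boundary values converge weakly.

On $\Sigma$ we have $M_+-M_-=-2\pi iQ$ and $\Phi_+\Phi_-=1$. Therefore
$$S_{L,-}-V_{L,+}=S_{L,+}\Phi_+^{-2},\qquad S_{L,+}+V_{L,-}=S_{L,-}\Phi_-^{-2}.$$
In each half-plane, $\Phi^{-2}$ is bounded in $H^\infty$ and $B_L\Phi^{-2}$ is bounded in $H^2$. Both tend to zero pointwise, so the right sides tend to zero weakly. Thus $S_-=V_+$ and $S_+=-V_-$.

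Since $r_+=ir_-$ on $\Sigma$, the functions $(S+iV)/r$ and $(S-iV)r$ have no jump. Near $\pm1$ they are $\mathcal O(|\operatorname{Im}w|^{-1/2}|w\mp1|^{-1/4})$. Integration over small circles shows that these singularities are removable. The means of their moduli over large circles tend to zero. Each function is therefore equal to its principal part at $w=z$:
$$\frac{S+iV}{r}=\frac1{r(z)(z-w)},\qquad(S-iV)\,r=\frac{r(z)}{z-w}.$$
Solving for $S$ proves the lemma. ∎

*Proof of (1.6).* Here $t_0=1$, $x_0=b=\nu=0$ and $\epsilon^2=\sqrt{2/L}$, so that $\ell^2/L=\epsilon^2/2$. We have
$$\frac{\Psi(\epsilon\zeta)}{\Psi(0)}=\exp\Big(-\frac{\zeta^4}4-\frac{\epsilon^2\zeta^6}8+\mathcal O(\epsilon^4\zeta^8)\Big),$$
$$\theta_j=1-\frac{\epsilon^2\tau_j}2+\mathcal O(\epsilon^4),\qquad\kappa=1+\frac{\epsilon^2}4(v^2-u^2-\tau_1-\tau_2)+\mathcal O(\epsilon^4).$$
By symmetry, $B_L(-z,-w)=-B_L(z,w)$. Lemma 2.3 then gives, on the segments of Section 2.6,
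$$\epsilon B_L(\epsilon\zeta,\epsilon\omega)=\frac{\epsilon^2}8(\zeta-\omega)+o(\epsilon^2)\,(1+|\zeta|+|\omega|)^3.$$
Insert these expansions into (2.9) and (2.10). The remainders are dominated as in Section 2.6. The terms of order $\epsilon^2$ give (1.6), since $\epsilon^2/8=1/(4\sqrt{2L})$. ∎

### 2.9. Global fluctuations

*Proof of Theorem 1.6.* Repetitions among the $Y_j$ are allowed. So it suffices to find the limit of the joint cumulant of $Y_1,\dots,Y_n$ for $n\ge2$ and $t_1\le\dots\le t_n$.

*Step 1: reduction to cycles.* Let $K_{jl}$ be $K_{t_j,t_l}$ with $1(t_j>t_l)$ replaced by $1(j>l)$, and with $p_0$ read as a delta function. Then
$$\mathbb E\prod_jY_j=\int\prod_j\varphi_j(x_j)\,\det[K_{jl}(x_j,x_l)]\,dx.$$
Indeed, a group of indices that refer to the same particle at the same time corresponds to exactly one decreasing chain of delta functions. The sign of that chain cancels the change in the sign of the permutation. The cumulant is therefore
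$$(-1)^{n-1}\sum_\sigma C_\sigma,\qquad C_\sigma=\int\prod_j\varphi_j(x_j)\,K_{j\sigma(j)}(x_j,x_{\sigma(j)})\,dx,$$
where $\sigma$ runs over the $n$-cycles.

*Step 2: a contour formula.* Write $\varphi_j(x)=\int\hat\varphi_j(k)e^{ikx}dk$. On band-limited $L^2$ functions define
$$\Pi\phi(z)=\int_\Sigma\phi(w)Q(w,z)\,dw,\qquad T_j=E_{t_j/L}\,\varphi_j\,E_{-t_j/L}.$$
By Proposition 1.1, integrating $\phi(x)$ against $K_{jl}(x,\cdot)$ gives $E_{-t_l/L}(\Pi-1(j>l))E_{t_j/L}\phi$. Taking Fourier transforms shows that
$$T_j\phi(w)=\int\hat\varphi_j(k)\,e^{ikw-k^2t_j/(2L)}\,\phi(w+ikt_j/L)\,dk.$$
This function decays rapidly in horizontal strips.

The factor $K_{1\sigma(1)}$ has no heat kernel term. Starting from it and integrating around the cycle, we obtain
$$C_\sigma=\int_\Sigma\big(\mathcal T\,Q(w,\cdot)\big)(w)\,dw.$$
Here $\mathcal T$ applies $(\Pi-1(j>\sigma(j)))\,T_j$ successively for $j=\sigma(1),\dots,\sigma^{n-1}(1)$, and finally $T_1$.

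For $\delta>0$, let $\Gamma_j$ be the boundary of $\{|\operatorname{Im}w|<y_{t_j}(\operatorname{Re}w)+j\delta\}$. Since $y_t$ increases with $t$, these contours are a positive distance apart, and $\Gamma_j$ encloses $\Gamma_l$ exactly when $j>l$.

For large $L$, the shifts $ikt_l/L$ are smaller than this distance. Then (2.7) expresses each operator $\Pi-1(j>\sigma(j))$ as an integral over $\Gamma_j$. It also turns the remaining integral over $\Sigma$ into one over $\Gamma_1$. With $z_j=w_j+ik_jt_j/L$, we find
$$C_\sigma=\frac1{(2\pi i)^n}\int_{\Gamma_1\times\dots\times\Gamma_n}dw\int_{\mathbb R^n}dk\,\prod_j\hat\varphi_j(k_j)\,e^{ik_jw_j-k_j^2t_j/(2L)}\,\frac{\Phi(z_j)}{\Phi(w_j)}\,S_L(z_{\sigma(j)},w_j).$$

*Step 3: the limit.* We have $\Phi(z_j)/\Phi(w_j)\to e^{ik_jt_jG(w_j)}$. The last two factors are holomorphic in $k$. By (2.5) and the boundedness of $G$ near the contours, they are bounded for $k$ in bounded complex sets, uniformly in $w$ and large $L$. Integration by parts then shows that the $k$-integral decays rapidly in $w$, uniformly in $L$. By Lemma 2.3,
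$$C_\sigma\to\frac1{(2\pi i)^n}\int_{\Gamma_1\times\dots\times\Gamma_n}\prod_j\frac{\varphi_j(H_{t_j}(w_j))\,d\psi_j}{\psi_{\sigma(j)}-\psi_j},\qquad\psi_j=\psi(w_j).$$

Let $n\ge3$. Every $n$-cycle arises by inserting $n$ between $j$ and $\sigma'(j)$ in an $(n-1)$-cycle $\sigma'$. This multiplies $\prod_l(\psi_{\sigma'(l)}-\psi_l)^{-1}$ by
$$\frac1{\psi_n-\psi_j}-\frac1{\psi_n-\psi_{\sigma'(j)}}.$$
The sum of these factors over $j$ is zero. Hence all cumulants of order at least three tend to zero.

For $n=2$, integration by parts writes the limit of the covariance as
$$-\frac1{4\pi^2}\int_{\Gamma_1}\int_{\Gamma_2}\log(\psi_1-\psi_2)\;d\varphi_1(H_{t_1}(w_1))\;d\varphi_2(H_{t_2}(w_2)).$$
Each $\Gamma_j$ consists of an upper and a lower curve. On the four pairs of curves we use continuous branches of the logarithm, chosen to be conjugate on conjugate pairs.

Now let $\delta\to0$. We have
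$$\psi_1-\psi_2=\frac{2(w_1-w_2)}{(1-w_1)(1-w_2)(\psi_1+\psi_2)},$$
so the logarithm is bounded by $C\big(|\log|\operatorname{Re}(w_1-w_2)||+\log(2+|w_1|+|w_2|)\big)$. By Lemma 2.1, $y_t'$ has at most inverse square root singularities. Hence dominated convergence applies.

In the limit, each upper curve is parametrized by $z(t_j,x)$ with $x$ decreasing, and each lower curve by $\overline{z(t_j,x)}$ with $x$ increasing. On both we have $H_{t_j}=x$. Adding the four terms gives (1.7). ∎
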